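\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Proof}{\noindent\textbf{Proof:}\ }
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}:\ }

\begin{document}

\title{Second order mean field games equations with a comparison principle: a characterization of quadratic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a game where agents dislike crowds, one expects that a larger terminal payoff harms nobody and that additional agents help nobody. We consider mean field games on the torus, with constant isotropic noise and a smooth convex Hamiltonian $H(x,p)$. We prove that each of these principles holds for all horizons and all local monotone couplings if and only if $D^2_{pp}H$ is a constant multiple of the identity. This is the case in which the Hopf--Cole change of variables applies. For every other Hamiltonian that does not depend on $x$, we prove two further results. With suitable couplings and short horizons, arbitrarily small increases of the payoff cause a loss of fixed size. With any strictly monotone coupling and any horizon, comparison of the value functions fails, shortly before the horizon, near every smooth equilibrium with positive density.
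\end{abstract}

\section*{Introduction}

The equilibria of the mean field games of J.-M. Lasry and P.-L. Lions \cite{LL} are described by a value function $u$ and a density of agents $m$. When the agents maximize their payoff and interact locally, these functions solve the system (MFG):
$$\mathrm{(HJB)}\qquad \partial_t u+\frac{\sigma^2}{2}\Delta u+H(x,\nabla u)=-f(x,m)$$
$$\mathrm{(K)}\qquad \partial_t m+\nabla\cdot\big(mH_p(x,\nabla u)\big)=\frac{\sigma^2}{2}\Delta m$$
with $m(0,\cdot)=m_0$ and $u(T,\cdot)=u_T$. Aversion to crowds means that $f$ is nonincreasing in $m$.

For $H=|p|^2/2$, O. Gu\'eant \cite{G} studied this system in the variables $\phi=e^{u/\sigma^2}$ and $\psi=m/\phi$ of \cite{GLL}. He proved that the equation for $\phi$ defines an order-reversing function of $\psi$, and conversely, and he deduced a monotonic scheme. Behind the scheme lies a property of the game itself: the value $u$ is nondecreasing in $u_T$ and nonincreasing in $m_0$. This is not obvious, since a larger payoff moves the crowd, and the crowd could move onto somebody's path.

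The property makes sense for every Hamiltonian. In this paper we ask whether the change of variables is only a convenient way to prove it, or whether it is specific to the quadratic case. We work with smooth solutions on the torus, with $\sigma>0$ fixed and $H$ smooth and convex in $p$. We show that the property holds for all horizons and all nonincreasing couplings exactly when
\begin{equation}\tag{Q}
H(x,p)=\frac a2|p|^2+b(x)\cdot p+H(x,0)\qquad\text{with $a\ge0$ constant.}
\end{equation}
The same condition characterizes the monotonicity of $m_0\mapsto m(T)$, the nonexpansiveness of this map in $L^1$, and that of $u_T\mapsto u(0)$ in $L^\infty$.

The reason is geometric. Over a short horizon, a drift multiplies the probability of going from $z$ to $x$ by the exponential of its work along the segment $[z,x]$. Under (Q), a payoff added in the middle of the segment does not change this work. Otherwise some such payoff does, and since the work changes sign with the orientation, it increases the density at one of the two ends. The agents who are there suffer from the crowd and are too far away to collect the payoff.

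Earlier results might suggest the opposite answer. For $\sigma=0$, Lions reduced (MFG) to a scalar degenerate elliptic equation in time and space (see \cite{M}). In that case comparison with respect to $u_T$ holds for general convex Hamiltonians, under growth assumptions; this is due to Lions for classical solutions and to P. Cardaliaguet for weak solutions \cite[Section 6]{C}. F. L\'eger and M. Sylvestre \cite{LS} proved comparison principles for optimal transport and its entropic regularization with arbitrary continuous costs. Our results show that Brownian noise is compatible with this order structure only under (Q). The theory of submodular games \cite{DFFN} uses a different order, stochastic dominance. On finite traffic networks, C. Fisk \cite{F} showed by example that more demand can lower some travel costs. We know of no earlier necessary condition on $H$ for comparison in (MFG).

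Section 1 treats the Hamiltonians (Q). Section 2 constructs equilibria over short horizons. Section 3 proves the characterization and, for Hamiltonians independent of $x$, measures the possible loss. Section 4 deals with a prescribed horizon and a prescribed strictly decreasing coupling, again for Hamiltonians independent of $x$. Section 5 gives examples.

\section{From the change of variables to a comparison principle}

Throughout, $\Omega=\R^d/\mathbb Z^d$ with $d\ge1$, $\sigma>0$, $\nu=\sigma^2/2$, and $H\in C^\infty(\Omega\times\R^d)$ is convex in $p$. No growth condition is imposed. A coupling is \emph{admissible} if it is smooth and bounded on $\Omega\times(0,\infty)$ and nonincreasing in its second variable. A \emph{solution} is a smooth solution of (MFG) on $[0,T]\times\Omega$ with $m>0$. Its mass need not be $1$. Functions supported in a ball of radius less than $1/2$ are identified with their periodic extensions.

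Given $T$ and $f$, we consider five properties, each required of all pairs of solutions $(u_1,m_1)$, $(u_2,m_2)$:
\begin{itemize}
\item[(P1)] If $m_1(0)=m_2(0)$ and $u_1(T)\le u_2(T)$, then $u_1(0)\le u_2(0)$.
\item[(P2)] If $u_1(T)=u_2(T)$ and $m_1(0)\le m_2(0)$, then $u_1(0)\ge u_2(0)$.
\item[(P3)] If $u_1(T)=u_2(T)$ and $m_1(0)\le m_2(0)$, then $m_1(T)\le m_2(T)$.
\item[(P4)] If $m_1(0)=m_2(0)$, then $\|u_1(0)-u_2(0)\|_\infty\le\|u_1(T)-u_2(T)\|_\infty$.
\item[(P5)] If $u_1(T)=u_2(T)$, then $\|m_1(T)-m_2(T)\|_{L^1}\le\|m_1(0)-m_2(0)\|_{L^1}$.
\end{itemize}
Constants can be added to $u$, so (P1) and (P4) are equivalent. Mass is conserved, so (P5) implies (P3). Both remarks go back to M. Crandall and L. Tartar \cite{CT}.

Part (i) of the next proposition is implicit in the scheme of \cite{G} when $H=|p|^2/2$. Part (ii) adapts the computation of the loss of mass in \cite[Proposition 6]{G}.

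\begin{Proposition}\label{positive}
Suppose that $H$ satisfies (Q) and that $f$ is admissible. Let $(u_1,m_1)$ and $(u_2,m_2)$ be solutions.
\begin{itemize}
\item[(i)] If $u_1(T)\le u_2(T)$ and $m_1(0)\ge m_2(0)$, then $u_1\le u_2$ on $[0,T]\times\Omega$.
\item[(ii)] If $u_1(T)=u_2(T)$, then $\int_\Omega(m_1-m_2)_+(T)\le\int_\Omega(m_1-m_2)_+(0)$.
\end{itemize}
In particular, (P1)--(P5) hold.
\end{Proposition}

\Proof If $a=0$, then (K) does not involve $u$ and both statements follow from the linear theory. If $a>0$, set $\phi_i=e^{au_i/\sigma^2}$, $\psi_i=m_i/\phi_i$ and $G(x,\xi)=-\frac a{\sigma^2}(f(x,\xi)+H(x,0))$. Then $G$ is nondecreasing in $\xi$ and
$$\partial_t\phi_i+\nu\Delta\phi_i+b\cdot\nabla\phi_i=G(x,m_i)\phi_i,\qquad
\partial_t\psi_i-\nu\Delta\psi_i+\nabla\cdot(b\psi_i)=-G(x,m_i)\psi_i.$$

\step{Comparison} Let $\lambda$ be the smallest number such that
$$\alpha=\lambda+\log(\phi_2/\phi_1)\quad\text{and}\quad\beta=\lambda+\log(\psi_1/\psi_2)$$
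are both nonnegative. Since $\alpha-\beta=\log(m_2/m_1)$, we have $G(x,m_2)-G(x,m_1)=\kappa(\alpha-\beta)$ with $\kappa\ge0$ bounded. Hence, for some smooth vector fields $B_1,B_2$,
$$\partial_t\alpha+\nu\Delta\alpha+B_1\cdot\nabla\alpha=\kappa(\alpha-\beta)\le\kappa\alpha,\qquad
\partial_t\beta-\nu\Delta\beta+B_2\cdot\nabla\beta=\kappa(\alpha-\beta)\ge-\kappa\beta.$$
Suppose that $\lambda>0$. As $\alpha(T)\ge\lambda$, the maximum principle gives $\min\alpha>0$. As $\beta(0)\ge\alpha(0)$, it then gives $\min\beta>0$. This contradicts the minimality of $\lambda$. So $\lambda\le0$ and $\phi_1\le\phi_2$.

\step{Contraction} Let $\phi=\min(\phi_1,\phi_2)$ and $\psi=\max(\psi_1,\psi_2)$. We have $m_i\le\phi\psi$ where $\phi=\phi_i$, and $m_i\ge\phi\psi$ where $\psi=\psi_i$. Kato's inequality therefore gives, in the weak sense,
$$\partial_t\phi+\nu\Delta\phi+b\cdot\nabla\phi\le G(x,\phi\psi)\phi,\qquad
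\partial_t\psi-\nu\Delta\psi+\nabla\cdot(b\psi)\le-G(x,\phi\psi)\psi.$$
We test the first inequality with the Lipschitz function $\psi$ and the second with $\phi$. Adding, we find that $\int_\Omega\phi\psi$ is nonincreasing in time. Now $\phi\psi\le\max(m_1,m_2)$, with equality at time $T$. Subtracting the constant mass of $m_2$ gives (ii).\qed

\section{A construction of equilibria over short horizons}

Let $\Gamma_t(x)=(2\pi\sigma^2t)^{-d/2}e^{-|x|^2/(2\sigma^2t)}$, and let $S_t$ be the corresponding heat semigroup, on $\Omega$ or on $\R^d$. The work of a vector field $B$ along the segment from $z$ to $x$ is
$$\mathcal W(B;z,x)=\int_0^1B(z+r(x-z))\cdot(x-z)\,dr.$$
For $U\in C^\infty(\Omega)$ we write $W[U](z,x)=\mathcal W(H_p(\cdot,\nabla U);z,x)$.

The role of the work in short time asymptotics is classical \cite{Mo}. We need a version in which the drift may vary quickly near the horizon.

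\begin{Proposition}\label{work}
For small $T>0$, let $B_T$ be a smooth vector field on $[0,T]\times\Omega$, with $B_T(t,\cdot)$ bounded in $C^3(\Omega)$ uniformly in $t$ and $T$. Suppose that $\sup_{t\le T-T^3}\|B_T(t,\cdot)-B\|_\infty\to0$ as $T\to0$. Let $z\in\R^d$, let $E$ be a compact subset of $\{0<|x-z|<1/2\}$, and let $m$ solve
$$\partial_tm+\nabla\cdot(mB_T)=\nu\Delta m,\qquad m(0,x)=\sum_{j\in\mathbb Z^d}\Gamma_{T^2}(x-z+j).$$
Then $\partial_tm>0$ on $[0,T]\times E$ for small $T$. Moreover, uniformly on $[T-T^3,T]\times E$,
$$\frac{m(t,x)}{\Gamma_{T+T^2}(x-z)}\longrightarrow\exp\left(\frac{\mathcal W(B;z,x)}{\sigma^2}\right)\qquad\text{as }T\to0.$$
\end{Proposition}

\Proof We take $z=0$ and write $\theta=t+T^2$.

\step{Representation} Let $\widetilde B(s,\cdot)=0$ for $s<T^2$ and $\widetilde B(s,\cdot)=B_T(s-T^2,\cdot)$ for $s\ge T^2$. Then $m(t)$ is the periodized density at time $\theta$ of the diffusion with drift $\widetilde B$ started at $0$. Let $(\beta_r)_{r\in[0,1]}$ be a standard Brownian bridge and $Y_r=rx+\sigma\sqrt\theta\,\beta_r$. Girsanov's formula, conditioned on the endpoint, gives
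$$m(t,x)=\sum_{j\in\mathbb Z^d}\Gamma_\theta(x+j)Z(\theta,x+j),\qquad Z(\theta,x)=\mathbb E\,e^{I},$$
$$I=\frac1{\sigma^2}\int_0^1\widetilde B(r\theta,Y_r)\cdot x\,dr+\frac{\sqrt\theta}{\sigma}\int_0^1\widetilde B(r\theta,Y_r)\cdot d\beta_r-\frac{\theta}{2\sigma^2}\int_0^1|\widetilde B(r\theta,Y_r)|^2dr.$$

Recall that $d\beta_r=d\gamma_r-\frac{\beta_r}{1-r}dr$ for a Brownian motion $\gamma$. For $\lambda>0$, Jensen's inequality for the probability measure $dr/(2\sqrt{1-r})$ gives
$$\mathbb E\exp\left(\lambda\int_0^1\frac{|\beta_r|}{1-r}\,dr\right)\le\sup_{r<1}\mathbb E\exp\left(\frac{2\lambda|\beta_r|}{\sqrt{1-r}}\right)<\infty.$$
So the integral of a bounded adapted process against $d\beta$ has exponential moments of all orders, controlled by the bound on the process. This applies to $\widetilde B(r\theta,Y_r)$ and to its derivatives in $x$. Using Jensen's inequality for the lower bound, and differentiating under the expectation for the upper bounds, we obtain
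\begin{equation}\label{Z}
Z\ge e^{-C(1+|x|)},\qquad Z+|\nabla Z|+|D^2Z|\le e^{C(1+|x|)},
\end{equation}
with $C$ independent of $t$ and $T$.

For $x\in E$ we have $|x+j|^2-|x|^2\ge c|j|^2$ with $c>0$. The sum over $j\ne0$ and its first two derivatives in $x$ are therefore $O(e^{-c'/\theta})\Gamma_\theta(x)$, with $c'>0$.

\step{Monotonicity in time} The equation and \eqref{Z} give, on $[0,T]\times E$,
$$\partial_tm=\nu\Delta m-\nabla\cdot(mB_T)=\Gamma_\theta(x)\left(\frac{|x|^2}{2\sigma^2\theta^2}Z(\theta,x)+O(\theta^{-1})\right).$$
This is positive for small $T$, since $0\notin E$.

\step{Limit} Let $(t,x)\in[T-T^3,T]\times E$. The last two terms of $I$ are $O(\sqrt T)$ in mean square. Outside a set of values of $r$ of measure $O(T)$, the field $\widetilde B(r\theta,\cdot)$ is uniformly close to $B$. Hence $I\to\mathcal W(B;0,x)/\sigma^2$ in mean square, uniformly in $(t,x)$. The exponential moments then give the convergence of $Z$. Finally $\theta^{-1}-(T+T^2)^{-1}=O(T)$, so that $\Gamma_\theta/\Gamma_{T+T^2}\to1$ uniformly on $E$.\qed

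\medskip
We now build three equilibria of one game. We first prescribe the cost paid in each of them, and we recover the coupling afterwards. Since the densities increase in time, a cost that depends on time can be written as a function of the density.

\begin{Proposition}\label{three}
Let $z\in\R^d$, $|e|=1$, $s>0$ and $U\in C^\infty(\Omega)$. Let $w$ and $\chi$ be smooth nonnegative functions with compact support in $\{|x-z|<1/4\}$. Suppose that
\begin{equation}\label{separation}
0<(x-z)\cdot e<s\ \text{ on }\supp w,\qquad (x-z)\cdot e>s\ \text{ on }\supp\chi,
\end{equation}
\begin{equation}\label{gain}
W[U+w-\chi](z,x)>W[U](z,x)\qquad\text{for all }x\in\supp\chi.
\end{equation}
Then, for every sufficiently small $T$, there are an admissible coupling $f\le0$ and three solutions $(u_i,m_i)$ with the following properties:
\begin{itemize}
\item $u_1(T)=U$ and $u_2(T)=u_3(T)=U+w$.
\item $m_1(0)=m_2(0)$ is a probability density, and $m_3(0)>m_2(0)$.
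\item $m_3(T)<m_2(T)$ on $\supp\chi$.
\item As $T\to0$, $u_1(0)\to U$, $u_2(0)\to U+w-\chi$ and $u_3(0)\to U$ uniformly.
\end{itemize}
\end{Proposition}

\Proof We take $z=0$. Let $k_T$ be smooth and nondecreasing on $[0,T]$, zero on $[0,T-T^3]$, constant near $T$, and of integral $1$. Set
$$(U_1,h_1)=(U,0),\qquad(U_2,h_2)=(U+w,\chi),\qquad(U_3,h_3)=(U+w,w).$$

\step{The value functions} We solve
\begin{equation}\label{toll}
\partial_tu_i+\nu\Delta u_i+H(x,\nabla u_i)=k_T(t)h_i(x),\qquad u_i(T)=U_i.
\end{equation}
Write $u_i=g_i+r_i$ with $g_i(t)=U_i-h_i\int_t^Tk_T$. All space derivatives of $g_i$ are bounded independently of $T$, and \eqref{toll} becomes
$$r_i(t)=\int_t^TS_{\tau-t}\big[\nu\Delta g_i+H(\cdot,\nabla g_i+\nabla r_i)\big](\tau)\,d\tau.$$
The norm of $S_\tau$ from $C^3$ to $C^4$ is $O(\tau^{-1/2})$. For small $T$, the right-hand side is thus a contraction of the unit ball of $C([0,T];C^4(\Omega))$, and its fixed point has norm $O(\sqrt T)$. Parabolic regularity shows that $u_i$ is smooth.

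In particular, $u_i(t)\to U_i-h_i$ in $C^4$, uniformly for $t\le T-T^3$. This gives the last property. It also shows that the drifts $H_p(x,\nabla u_i)$ satisfy the hypotheses of Proposition \ref{work}.

\step{The densities} Let $\rho_i$ be the solution in Proposition \ref{work} with drift $H_p(x,\nabla u_i)$ and center $0$. Let $n$ be the solution with drift $H_p(x,\nabla u_3)$ and center $-e/4$. With $\theta=T+T^2$, define
$$m_1=\rho_1,\qquad m_2=\rho_2,\qquad m_3=\rho_3+\Lambda n,\qquad\Lambda=\exp\left(\frac{s/2+1/16}{2\sigma^2\theta}\right).$$
Each pair $(u_i,m_i)$ solves (K). Proposition \ref{work} applies to $E=\supp w\cup\supp\chi$ for both centers. Hence $\partial_tm_i>0$ on $[0,T]\times E$. Moreover, uniformly on $[T-T^3,T]\times E$,
$$\frac{\rho_1}{\Gamma_\theta},\ \frac{\rho_3}{\Gamma_\theta}\longrightarrow e^{W[U](0,x)/\sigma^2},\qquad
\frac{\rho_2}{\Gamma_\theta}\longrightarrow e^{W[U+w-\chi](0,x)/\sigma^2},\qquad
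\frac{\Lambda n}{\Gamma_\theta}=\exp\left(\frac{s-x\cdot e}{4\sigma^2\theta}+O(1)\right).$$
By \eqref{separation}, the last ratio tends to $\infty$ on $\supp w$ and to $0$ on $\supp\chi$. Together with \eqref{gain}, this gives, for small $T$, for $i\in\{2,3\}$ and for $j\ne i$,
\begin{equation}\label{threshold}
\max_{0\le t\le T}m_j(t,x)=m_j(T,x)<m_i(T-T^3,x)\qquad\text{for }x\in\supp h_i.
\end{equation}
In particular $m_3(T)<m_2(T)$ on $\supp\chi$.

\step{The coupling} Let $i\in\{2,3\}$. For $x$ in a neighborhood of $\supp h_i$, we have $\partial_tm_i(t,x)>0$ for all $t$. For such $x$ we define $F_i$ by
$$F_i(x,m_i(t,x))=k_T(t),\qquad0\le t\le T,$$
with $F_i(x,\xi)=0$ for $\xi<m_i(0,x)$ and $F_i(x,\xi)=k_T(T)$ for $\xi>m_i(T,x)$. This function is bounded and nondecreasing in $\xi$. It is smooth, because $k_T$ is constant near $0$ and near $T$. By \eqref{threshold}, $F_i(x,m_j(t,x))=0$ for $x\in\supp h_i$ and $j\ne i$.

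The coupling $f=-h_2F_2-h_3F_3$ is therefore admissible, and $-f(x,m_j(t,x))=k_T(t)h_j(x)$ for $j=1,2,3$. So \eqref{toll} is (HJB) for each of the three pairs.\qed

\section{A characterization of quadratic Hamiltonians}

It remains to determine when the hypothesis \eqref{gain} can be met.

\begin{Theorem}\label{main}
Let $\sigma>0$, and let $H\in C^\infty(\Omega\times\R^d)$ be convex in $p$.
\begin{itemize}
\item If $H$ satisfies (Q), then (P1)--(P5) hold for every $T>0$ and every admissible coupling.
\item Otherwise, for every sufficiently small $T>0$, there is an admissible coupling for which all five properties fail.
\end{itemize}
\end{Theorem}

\Proof The first statement is Proposition \ref{positive}. Suppose that $H$ does not satisfy (Q).

\step{Some payoff changes the work} We claim that there are $x_*\in\R^d$, a unit vector $e$, $U\in C^\infty(\Omega)$ and a smooth $w\ge0$ with compact support in $\{|x-x_*|<1/20\}$ such that
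\begin{equation}\label{different}
W[U+w](z,y)\ne W[U](z,y),\qquad\text{where }z=x_*-\frac e{10},\quad y=x_*+\frac e{10}.
\end{equation}
Assume the contrary. Replace $w$ by $\lambda w$ and differentiate at $\lambda=0^+$. With $A(x)=D^2_{pp}H(x,\nabla U(x))$, we get
\begin{equation}\label{null}
\int_{-1/10}^{1/10}e\cdot A(x_*+re)\nabla w(x_*+re)\,dr=0.
\end{equation}
By taking differences, this holds for $w$ of either sign.

Take $w(x)=((x-x_*)\cdot e')\zeta(x)$, with $e'\perp e$ and $\zeta$ an arbitrary test function. On the segment, $\nabla w=\zeta e'$, so \eqref{null} gives $e\cdot A(x_*)e'=0$. Since $x_*$, $e$ and $e'$ are arbitrary, $A(x)=a_U(x)\mathrm{Id}$ for a scalar function $a_U$. This is also trivially true when $d=1$.

An integration by parts in \eqref{null} now gives $e\cdot\nabla a_U(x_*)=0$, so $a_U$ is constant. By evaluating it at a critical point of $U$, we see that this constant is the same as for $U=0$. Since $\nabla U(x)$ can be any vector, $H$ satisfies (Q). This contradiction proves the claim.

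\step{Conclusion} Replacing $e$ by $-e$ changes the sign of both sides of \eqref{different}. We may therefore assume that $W[U+w](z,y)>W[U](z,y)$. This inequality persists when $y$ is replaced by any point of a small closed ball around $y$. Let $\chi\ge0$ be smooth and supported in that ball, with $\chi(y)>0$ and with small $C^1$ norm. Then \eqref{gain} holds, and so does \eqref{separation} with $s=3/20$.

Since $w(y)=0$, the solutions of Proposition \ref{three} satisfy, for all small $T$,
$$u_2(0,y)<u_1(0,y),\qquad u_3(0,y)>u_2(0,y),\qquad m_3(T,y)<m_2(T,y).$$
These inequalities contradict (P1), (P2) and (P3) respectively. Hence (P4) and (P5) fail as well.\qed

\medskip
One could hope that (P4) survives with a constant depending on $H$ and $\sigma$. For Hamiltonians independent of $x$, there is not even a modulus of continuity that is uniform in the horizon, the coupling and the initial density.

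\begin{Theorem}\label{loss}
Let $\sigma>0$, and let $H=H(p)$ be smooth, convex and not of the form (Q). There is $c>0$ with the following property. For every $\delta>0$ and every sufficiently small $T$, depending on $\delta$, there are an admissible coupling and two solutions with the same initial probability density such that
$$0\le u_2(T)-u_1(T)\le\delta\qquad\text{and}\qquad\min_\Omega\big(u_2(0)-u_1(0)\big)\le-c.$$
If $H$ is a polynomial of degree two, then $c$ can be taken arbitrarily large.
\end{Theorem}

\Proof By Proposition \ref{three}, it suffices to satisfy \eqref{separation} and \eqref{gain} with $\|w\|_\infty\le\delta$ and $\max\chi=2c$. We take $z=0$, $s=3/20$ and $y=e/5$, where $e$ is chosen below. Let $\zeta$ be smooth with compact support in $\{|x-e/10|<1/20\}$, with $0\le\zeta\le1$ and $\zeta(e/10)=1$.

The function $w$ will be supported in $\supp\zeta$, and $\chi$ near $y$, so \eqref{separation} will hold. As the supports are disjoint,
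\begin{equation}\label{split}
W[U+w-\chi]-W[U]=\big(W[U+w]-W[U]\big)+\big(W[U-\chi]-W[U]\big).
\end{equation}

\step{First case, $D^3H\not\equiv0$} There are $q\in\R^d$ and a unit vector $e$ with $\partial_e^3H(q)>0$. Choose $\eta>0$ such that $\lambda\mapsto\partial_eH(q+\lambda e)$ is strictly convex on $[-\eta,\eta]$. Let $U(x)=q\cdot x$ for $|x|\le1/4$, and let
$$w_\epsilon(x)=\eta\epsilon\,\zeta(x)\big(1+\sin(x\cdot e/\epsilon)\big).$$
Then $\nabla w_\epsilon=\eta\zeta\cos(x\cdot e/\epsilon)e+O(\epsilon)$. By averaging, as $\epsilon\to0$ and uniformly for $x$ near $y$,
$$W[U+w_\epsilon](0,x)-W[U](0,x)\longrightarrow\int_0^1\frac1{2\pi}\int_0^{2\pi}\big[H_p(q+\eta\zeta(rx)\cos(\vartheta)e)-H_p(q)\big]\cdot x\,d\vartheta\,dr.$$
At $x=y$ the limit is positive, by Jensen's inequality. So, for all small $\epsilon$, the first term on the right of \eqref{split} exceeds a fixed positive number on a fixed ball around $y$. A fixed $\chi\not\equiv0$, supported in that ball and small in $C^1$, then satisfies \eqref{gain} for all small $\epsilon$. Since $\|w_\epsilon\|_\infty\le2\eta\epsilon$, the result follows.

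\step{Second case, $D^2H=A$ is constant} As $A$ is not a multiple of the identity, there are orthonormal vectors $e,e'$ with $e\cdot Ae'>0$. Let $c>0$ be arbitrary, and let $\chi_0\ge0$ be smooth, supported in the unit ball, with maximum $2c$. Take $U=0$ and
$$w_\epsilon(x)=\frac\delta2\,\zeta(x)\big(1+\sin(x\cdot e'/\epsilon)\big),\qquad\chi_\epsilon(x)=\chi_0\left(\frac{x-y}\epsilon\right).$$
If $x\in\supp\chi_\epsilon$ and $0\le r\le1$, then $|rx\cdot e'|\le\epsilon$. For small $\epsilon$, the first term on the right of \eqref{split} is thus
$$\int_0^1x\cdot A\nabla w_\epsilon(rx)\,dr\ \ge\ \frac{\delta\cos1}{2\epsilon}\,(x\cdot Ae')\int_0^1\zeta(rx)\,dr-C\delta,$$
which tends to $+\infty$ uniformly on $\supp\chi_\epsilon$. The second term is bounded by $2|A|\,\|\nabla\chi_0\|_\infty$ in absolute value, because a segment meets $\supp\chi_\epsilon$ along a length at most $2\epsilon$. Hence \eqref{gain} holds for small $\epsilon$.\qed

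\section{Prescribed horizon and coupling}

So far we have chosen the horizon, the coupling and the initial density. We now show that, for Hamiltonians independent of $x$, these choices are not needed to contradict Proposition \ref{positive}(i).

In this section $H=H(p)$, $T>0$ is arbitrary, and $f$ is smooth on $\Omega\times(0,\infty)$ with $\partial_mf<0$. It need not be bounded. We fix a solution $(\bar u,\bar m)$ and set $\bar p=\nabla\bar u(T,0)$. For $V,\zeta\in C_c^\infty(\R^d)$, we write $V_\epsilon(x)=\epsilon V(x/\epsilon)$ and
$$N(V,\zeta)=\int_0^\infty\!\!\int_{\R^d}\big[H_p(\bar p+\nabla S_\tau V)-H_p(\bar p)\big]\cdot\nabla S_\tau\zeta\,dy\,d\tau.$$
The integral converges, because $\nabla S_\tau V$ is bounded and both $V$ and $\zeta$ satisfy the energy identity
\begin{equation}\label{energy}
\int_0^\infty\!\!\int_{\R^d}|\nabla S_\tau\zeta|^2\,dy\,d\tau=\sigma^{-2}\|\zeta\|_{L^2}^2.
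\end{equation}

\begin{Proposition}\label{layer}
Let $V\in C_c^\infty(\R^d)$. For small $\epsilon$ there is a solution $(u,m)$ with $u(T)=\bar u(T)+V_\epsilon$ and $m(0)=\bar m(0)$. It converges uniformly to $(\bar u,\bar m)$ as $\epsilon\to0$, and for every $\zeta\in C_c^\infty(\R^d)$,
$$\frac1\epsilon\int_{\R^d}(m-\bar m)(T,\epsilon y)\,\zeta(y)\,dy\longrightarrow\bar m(T,0)\,N(V,\zeta).$$
\end{Proposition}

\Proof We solve a truncated system and then show that the truncations are inactive.

\step{The truncated system} Let $R=\|\nabla\bar u\|_\infty+\|\nabla V\|_\infty+1$, and consider the cone $\Lambda(|p|-R-1)$ with $\Lambda$ large. We replace $H$ by a regularized maximum of $H$ and this cone for $|p|\le R+2$, and by the cone for $|p|>R+2$. The new Hamiltonian is smooth and convex, has bounded first and second derivatives, and is unchanged for $|p|\le R$. We also replace $f(x,\xi)$ by $f(x,\omega(\xi))$. Here $\omega$ is smooth and nondecreasing on $\R$, has bounded derivative and values in a compact subset of $(0,\infty)$, and is the identity near the range of $\bar m$.

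The drift in (K) is now bounded whatever $u$ is. The solutions of (K) starting from $\bar m(0)$ are therefore bounded in a H\"older space, independently of $u$ and $\epsilon$. Solving (HJB) and then (K) defines a continuous map of $C([0,T]\times\Omega)$ into a compact subset of itself. Schauder's theorem gives a solution $(u,m)$. It is smooth by parabolic regularity, and $m>0$ by the maximum principle.

\step{Estimates in $L^2$} Set $v=u-\bar u$, $\mu=m-\bar m$ and $J=H_p(\nabla u)-H_p(\nabla\bar u)$. Then
\begin{equation}\label{mu}
\partial_t\mu-\nu\Delta\mu+\nabla\cdot\big(\mu H_p(\nabla u)+\bar mJ\big)=0,\qquad\mu(0)=0.
\end{equation}
The energy estimate for this equation is $\sup_t\|\mu(t)\|_{L^2}\le C\|J\|_{L^2((0,T)\times\Omega)}$.

Since $H$ is convex and $H_p$ is Lipschitz, with some constant $L$, we have
$$D(q,p):=H(q)-H(p)-H_p(p)\cdot(q-p)\ge\frac1{2L}|H_p(q)-H_p(p)|^2.$$
The computation used for uniqueness in \cite{LL} gives
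$$\frac d{dt}\int_\Omega v\mu=\int_\Omega\Big[\mu\big(f(x,\bar m)-f(x,m)\big)+mD(\nabla\bar u,\nabla u)+\bar mD(\nabla u,\nabla\bar u)\Big]\ge\frac{\min\bar m}{2L}\int_\Omega|J|^2.$$
Thus $\|J\|_{L^2}^2\le C\|V_\epsilon\|_{L^2}\|\mu(T)\|_{L^2}$. Combining the two estimates,
\begin{equation}\label{L2}
\sup_t\|\mu(t)\|_{L^2}+\|J\|_{L^2((0,T)\times\Omega)}\le C\epsilon^{1+d/2}.
\end{equation}

\step{Uniform estimates} By \eqref{L2} and the H\"older bound, $\mu\to0$ uniformly. The function $r(t)=v(t)-S_{T-t}V_\epsilon$ vanishes at time $T$ and satisfies
$$|\partial_tr+\nu\Delta r|\le C\big(g_\epsilon(t)+|\nabla r|\big),\qquad g_\epsilon(t)=\|\mu\|_\infty+\min\left(1,\frac\epsilon{\sqrt{T-t}}\right).$$
By Duhamel's formula,
$$\|r(t)\|_{C^1}\le C\int_t^T(\tau-t)^{-1/2}\big(g_\epsilon(\tau)+\|r(\tau)\|_{C^1}\big)\,d\tau.$$
Since $g_\epsilon\to0$ in $L^3(0,T)$, H\"older's inequality and the singular Gronwall lemma give $\sup_t\|r(t)\|_{C^1}\to0$. Hence $u\to\bar u$ uniformly, and $|\nabla u|<R$ for small $\epsilon$. Both truncations are then inactive.

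\step{The limit} We test \eqref{mu} with $S_{T-t}\zeta_\epsilon$, where $\zeta_\epsilon(x)=\epsilon\zeta(x/\epsilon)$, and set $t=T-\epsilon^2\tau$, $x=\epsilon y$. This gives
$$\frac1\epsilon\int_{\R^d}\mu(T,\epsilon y)\zeta(y)\,dy=\int_0^\infty\!\!\int_{\R^d}\mathcal F_\epsilon\cdot\mathcal G_\epsilon\,dy\,d\tau,$$
$$\mathcal F_\epsilon(\tau,y)=\big(\mu H_p(\nabla u)+\bar mJ\big)(T-\epsilon^2\tau,\epsilon y),\qquad\mathcal G_\epsilon(\tau,y)=(\nabla S_{\epsilon^2\tau}\zeta_\epsilon)(\epsilon y).$$
Both fields are extended by zero outside $(0,T/\epsilon^2)\times(-\frac1{2\epsilon},\frac1{2\epsilon})^d$.

By \eqref{L2}, $\mathcal F_\epsilon$ is bounded in $L^2$. By the previous step, it converges pointwise to
$$\bar m(T,0)\big[H_p(\bar p+\nabla S_\tau V)-H_p(\bar p)\big],$$
hence also weakly in $L^2$. The field $\mathcal G_\epsilon$ converges pointwise to $\nabla S_\tau\zeta$, and the energy inequality on $\Omega$ gives $\|\mathcal G_\epsilon\|_{L^2}^2\le\sigma^{-2}\|\zeta\|_{L^2}^2$. In view of \eqref{energy}, it converges strongly in $L^2$. The result follows.\qed

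\medskip
Under (Q), the energy identity gives $N(V,\zeta)=a\sigma^{-2}\int V\zeta$, so the response of the density is local. In all other cases it has a nonlocal part, which can be positive.

\begin{Proposition}\label{sign}
If $H=H(p)$ is not of the form (Q), there are $V,w,\zeta\in C_c^\infty(\R^d)$ such that $w$ and $\zeta$ are nonnegative with disjoint supports and $N(V+w,\zeta)>N(V,\zeta)$.
\end{Proposition}

\Proof For a bounded field $A(\tau,y)$ of symmetric matrices and for $y_1\ne y_2$, set
$$\mathcal K_A(y_1,y_2)=\int_0^\infty\!\!\int_{\R^d}\nabla\Gamma_\tau(y-y_1)\cdot A(\tau,y)\nabla\Gamma_\tau(y-y_2)\,dy\,d\tau.$$
We have
$$\int_{\R^d}|\nabla\Gamma_\tau(y-y_1)|\,|\nabla\Gamma_\tau(y-y_2)|\,dy\le C\tau^{-1-d/2}e^{-c|y_1-y_2|^2/\tau}.$$
So $\mathcal K_A$ is well defined and continuous off the diagonal. Its value at a given point is continuous under bounded pointwise convergence of $A$.

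Let $A_V=D^2H(\bar p+\nabla S_\tau V)$. If $w$ and $\zeta$ have disjoint supports, then
$$\frac d{d\lambda}N(V+\lambda w,\zeta)\Big|_{\lambda=0}=\iint\mathcal K_{A_V}(y_1,y_2)w(y_1)\zeta(y_2)\,dy_1dy_2.$$
It thus suffices to find $V$ and a unit vector $e$ with $\mathcal K_{A_V}(e,-e)>0$, and to take for $w$ and $\zeta$ small bumps near $e$ and $-e$. We may even use any smooth $V$ with bounded gradient. Indeed, after multiplication by a cutoff at scale $R\to\infty$, the gradients stay bounded and converge pointwise.

\step{First case, some $A=D^2H(q)$ is not a multiple of the identity} Take $V(y)=(q-\bar p)\cdot y$, so that $A_V=A$. We have
\begin{equation}\label{product}
\Pi(\tau,y):=\Gamma_\tau(y-e)\Gamma_\tau(y+e)=\Gamma_{2\tau}(2e)\,\Gamma_{\tau/2}(y).
\end{equation}
Therefore
$$\mathcal K_A(e,-e)=\int_0^\infty\frac{\Gamma_{2\tau}(2e)}{\sigma^4\tau^2}\left(\frac{\sigma^2\tau}2\operatorname{tr}A-e\cdot Ae\right)d\tau=\big(\operatorname{tr}A-d\,e\cdot Ae\big)\int_0^\infty\frac{\Gamma_{2\tau}(2e)}{2\sigma^2\tau}\,d\tau.$$
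The second equality holds because $\frac d{d\tau}\Gamma_{2\tau}(2e)=\big(\frac1{\sigma^2\tau^2}-\frac d{2\tau}\big)\Gamma_{2\tau}(2e)$ has integral zero. The result is positive when $e$ is an eigenvector for the smallest eigenvalue of $A$.

\step{Second case, $D^2H(p)=a(p)\mathrm{Id}$ for all $p$} If $d\ge2$, then for $j\ne i$ we have $\partial_ia=\partial_j(\partial_i\partial_jH)=0$, and (Q) holds. So $d=1$, and $H'''(q)\ne0$ for some $q$. Take $e=1$ and $V(y)=(q-\bar p)y+\eta\sin y$. Then, uniformly in $(\tau,y)$,
$$A_V=H''(q)+\eta H'''(q)A_1+O(\eta^2),\qquad A_1=e^{-\nu\tau}\cos y.$$
By the formula of the first case, the constant $H''(q)$ contributes nothing to $\mathcal K_{A_V}(1,-1)$. Next,
$$\sigma^2\,\partial_y\Gamma_\tau(y-1)\,\partial_y\Gamma_\tau(y+1)=(\nu\partial_y^2-\partial_\tau)\Pi,\qquad(\nu\partial_y^2+\partial_\tau)A_1=-\sigma^2A_1.$$
We integrate by parts. The boundary terms vanish by \eqref{product}, and
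$$\mathcal K_{A_1}(1,-1)=-\int_0^\infty\!\!\int_\R\Pi A_1\,dy\,d\tau=-\int_0^\infty\Gamma_{2\tau}(2)\,e^{-3\nu\tau/2}\,d\tau<0.$$
Any small $\eta$ with $\eta H'''(q)<0$ gives $\mathcal K_{A_V}(1,-1)>0$.\qed

\begin{Theorem}\label{everywhere}
Let $\sigma,T>0$, and let $H=H(p)$ be smooth, convex and not of the form (Q). Let $f$ be smooth with $\partial_mf<0$, and let $(\bar u,\bar m)$ be any solution. For every $\delta>0$ there are two solutions $(u_1,m_1)$ and $(u_2,m_2)$, within uniform distance $\delta$ of $(\bar u,\bar m)$, such that
$$m_1(0)=m_2(0)=\bar m(0),\qquad u_1(T)\le u_2(T),$$
and $u_1(t,x)>u_2(t,x)$ for some $(t,x)\in(0,T)\times\Omega$.
\end{Theorem}

\Proof Take $V,w,\zeta$ from Proposition \ref{sign}. Let $(u_1,m_1)$ and $(u_2,m_2)$ be the solutions of Proposition \ref{layer} for $V$ and for $V+w$. For small $\epsilon$ they are within $\delta$ of $(\bar u,\bar m)$, and
$$\int_{\R^d}(m_2-m_1)(T,\epsilon y)\zeta(y)\,dy>0.$$
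So $m_2(T,x)>m_1(T,x)$ at some $x\in\epsilon\supp\zeta$. The two terminal payoffs coincide near this point, and (HJB) gives
$$\partial_t(u_2-u_1)(T,x)=f(x,m_1(T,x))-f(x,m_2(T,x))>0.$$
As $(u_2-u_1)(T,x)=0$, we get $u_2(t,x)<u_1(t,x)$ for $t<T$ close to $T$.\qed

\section{Examples}

Condition (Q) can fail in three ways, and each has a simple example.

\medskip
\emph{Anisotropy.} Let $d=2$ and $H(p)=\frac12(p_1^2+\lambda p_2^2)$ with $\lambda>0$. Consider the best Lipschitz constant of $u_T\mapsto u(0)$ in $L^\infty$ that is valid for all horizons, admissible couplings and initial densities. It equals $1$ for $\lambda=1$. By Theorem \ref{loss}, it is infinite for every $\lambda\ne1$.

\medskip
\emph{A nonlinear velocity.} Theorems \ref{main}, \ref{loss} and \ref{everywhere} apply to $H(p)=\sqrt{1+|p|^2}$ in every dimension. They also apply to every smooth convex Hamiltonian that differs from $|p|^2/2$ on a nonempty bounded set. Here a small, rapidly oscillating payoff changes the mean velocity of the agents by a fixed amount. This is the mechanism in the first case of Theorem \ref{loss}.

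\medskip
\emph{A variable mobility.} Let $d=1$ and $H(x,p)=\frac12a(x)p^2$, with $a>0$ smooth and not constant. For $w$ supported in $(z,y)$,
$$W[w](z,y)-W[0](z,y)=-\int_z^ya'(x)w(x)\,dx.$$
Over a short horizon, a payoff placed where $a$ decreases therefore sends more agents from $z$ to $y$. Theorem \ref{main} applies to this Hamiltonian. Theorems \ref{loss} and \ref{everywhere} do not, and we do not know whether their conclusions hold for it.

\end{document}
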